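# IterLex on Uniformly Weighted Graphs: Exact Asymptotic Rates and a Sharp Limit on Reordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** IterLex computes the Lex-Minimizer of a partially labelled graph by repeatedly averaging extreme neighbors. Shi proved that it converges when started from the smallest label, and analyzed its rate on paths. We determine the asymptotic rate from this start on every uniformly weighted graph: it is $\cos(\pi/k)$ for an integer $k$ computable in polynomial time. Sweeping through the vertices in a fixed order gives an asymptotic speed-up of at most 2. Changing the order between sweeps gives at most 4, and both constants are optimal. These results need uniform weights. With general edge lengths, a fixed order can give a speed-up linear in the number of vertices. With lengths in $[1,1+\eta]$, for any fixed $\eta>0$, comparing the rate exactly with a rational number is at least as hard as solving simple stochastic games.

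**Contents**

1. Introduction
2. Slopes of the Lex-Minimizer
3. Iterative Algorithms and Their Linearization
4. Related Work
5. Rate of IterLex (on Uniformly Weighted Graphs)
6. Rate of IterLex (on General Graphs)
7. Future Directions

## 1. Introduction

An *instance* consists of a connected undirected graph $G=(V,E,\ell)$ with $n$ vertices and positive edge lengths, together with real labels on a nonempty set $T$ of *terminals*. It is *uniformly weighted* if all lengths equal 1. The *Lex-Minimizer* $v^*$ is the extension of the labels that lexicographically minimizes the numbers $|v(x)-v(y)|/\ell(x,y)$, $(x,y)\in E$, listed in decreasing order.

**Rates.** Shi [Shi15] studies three ways of performing a round of IterLex. One can update all vertices in parallel, do so lazily with a parameter $\alpha\in[0,1)$, or *sweep* through them, updating each once in some order. We always start the non-terminals at the smallest label. If $e_t$ is the error after $t$ rounds, the *rate* is
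$$\rho=\limsup_{t\to\infty}\|e_t\|_\infty^{1/t}.$$
The *speed-up* of one method over another is the ratio of the logarithms of their rates, when these lie in $(0,1)$.

Shi obtains the parallel rate $\cos(\pi/k)$ for a path with $k$ edges and asks for a rate on general graphs.

**Uniform Weights.** We attach to every uniformly weighted instance an integer $k\ge2$, its *effective length*, and prove the following (Theorems 5.5 and 5.8).

| Rounds | Rate | Sharpness |
|---|---|---|
| Parallel ($\alpha=0$) or lazy | $\alpha+(1-\alpha)\cos(\pi/k)$ | exact on every instance |
| Sweeps in a fixed order | at least $\cos^2(\pi/k)$ | exact for every order if all non-terminals have positive slope |
| Sweeps in changing orders | at least $\mu_k\ge\cos^4(\pi/k)$, for $k\ge 3$ | approached by suitable instances and orders for each $k$ |

Here $\mu_k$ is an explicit eigenvalue, and $\log\mu_k/\log\cos(\pi/k)\to4$ as $k\to\infty$. The lower bounds hold at every time $t$, with a constant factor depending on the instance. The upper bounds are asymptotic.

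**General Weights.** With general lengths, a fixed order can give a speed-up of $\Omega(n)$ (Proposition 6.1). Moreover, an efficient exact test for the parallel rate would solve simple stochastic games, even if it handled only two terminals and lengths in $[1,1+\eta]$ (Theorem 6.4).

Section 2 defines the effective length, and Section 3 reduces IterLex to a homogeneous recursion. After reviewing earlier work in Section 4, we prove the results in Sections 5 and 6.

## 2. Slopes of the Lex-Minimizer

### 2.1. Steepest Neighbors

**Theorem 2.1** ([KRSS15, Theorem 3.10]). *The Lex-Minimizer is the unique extension of the labels that satisfies, at every non-terminal $x$,*
$$\max_{y\sim x}\frac{v^*(y)-v^*(x)}{\ell(x,y)}=\max_{z\sim x}\frac{v^*(x)-v^*(z)}{\ell(x,z)}.\tag{1}$$

**Definition 2.2** (Slope). The common value $s(x)\ge0$ in (1) is the *slope* of $x$. Let $U(x)$ and $D(x)$ be the sets of maximizers on the left and right. A non-terminal is *flat* if $s(x)=0$ and *sloped* otherwise. Terminals are given slope $\infty$.

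At a flat vertex, both $U(x)$ and $D(x)$ consist of all neighbors.

**Lemma 2.3** (Reversibility). *If $y\in U(x)$, then $s(y)\ge s(x)$, and equality implies $x\in D(y)$. The same holds with $U$ and $D$ exchanged.*

*Proof.* This is clear for $y\in T$. Otherwise $x$ contributes the term $s(x)$ to the right side of (1) at $y$. The other case is symmetric. □

### 2.2. Effective Length

In this subsection the weights are uniform. An *ascent* is a walk $x_0,x_1,\dots$ with $x_{i+1}\in U(x_i)$. For a non-terminal $x$, let $d(x)$ be the least length of an ascent from $x$ to a vertex of larger slope.

For sloped $x$ this is finite, because $v^*$ strictly increases along ascents. For flat $x$ it is the graph distance to the nearest vertex that is sloped or terminal.

**Definition 2.4** (Effective length). Let
$$k_+=1+\max\{d(x):x\text{ sloped}\},\qquad R=\max\{d(x):x\text{ flat}\}.$$
Put $k_0=2R+1$ if two adjacent flat vertices both have $d=R$, and $k_0=2R$ otherwise. If there are no sloped vertices put $k_+=2$, and if there are no flat vertices put $k_0=2$. The *effective length* is $k=\max(k_+,k_0)$.

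A path with $k$ edges and distinct labels at its ends has effective length $k$. In general, $v^*$ can be computed in polynomial time [LLP+99, KRSS15], and breadth-first search then gives $k$.

## 3. Iterative Algorithms and Their Linearization

### 3.1. Update Functions

For a non-terminal $x$, let $F(v)(x)$ be the unique $c$ with
$$\max_{y\sim x}\frac{v(y)-c}{\ell(x,y)}+\min_{z\sim x}\frac{v(z)-c}{\ell(x,z)}=0.\tag{2}$$
Terminal values are left unchanged. The map $F$ is monotone and continuous, and $v^*$ is its only fixed point extending the labels.

This is the update of [Shi15, Algorithm 3]. Indeed, a pair $(y,z)$ maximizes $(v(y)-v(z))/(\ell(x,y)+\ell(x,z))$ exactly when it attains the two extrema in (2), and $c$ is then its weighted average. For uniform weights, $c$ is the mean of the largest and smallest neighboring values.

The lazy update is $F^\alpha=\alpha I+(1-\alpha)F$. The sweep $F^\sigma$ applies (2) at one vertex at a time, in the order $\sigma$. A *schedule* either repeats one $F^\alpha$ or performs a sequence of sweeps. Let $v^{(0)}$ equal the smallest label $v_{\min}$ on $V-T$. Let $v^{(t)}$ be the result of $t$ rounds, and put $e_t=v^*-v^{(t)}$.

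Shi's monotonicity argument shows that $v^{(t)}$ increases to $v^*$ under every schedule. The inequality $v\le F(v)$ holds initially and passes to every $v'$ with $v\le v'\le F(v)$. Hence the iterates increase. They are bounded by the largest label, and their limit is a fixed point.

**Convention.** We assume that $V\ne T$ and that $v^*>v_{\min}$ on $V-T$. If $v^*(x)=v_{\min}$ at a non-terminal, then (1) forces this value on the whole component of $G-T$ containing $x$ and on its adjacent terminals. IterLex never changes such a component, so we count its vertices as terminals before computing $k$.

### 3.2. Linearization

For $w\ge0$ vanishing on $T$, and a non-terminal $x$, define
$$\Delta_x(w,b)=\min_{y\in U(x)}\frac{w(y)-b}{\ell(x,y)}+\max_{z\in D(x)}\frac{w(z)-b}{\ell(x,z)}.$$
This is strictly decreasing in $b$, and its zero is
$$\Phi(w)(x)=\min_{y\in U(x)}\max_{z\in D(x)}\frac{\ell(x,z)w(y)+\ell(x,y)w(z)}{\ell(x,y)+\ell(x,z)}.\tag{3}$$
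Set $\Phi(w)=0$ on $T$. The map $\Phi$ is monotone and positively homogeneous. Let $w_0$ be the indicator of $V-T$. Obtain $w_t$ from it by running $t$ rounds of the schedule with $\Phi$ in place of $F$.

**Lemma 3.1** (Linearization). *There is $\delta>0$, depending only on the instance, such that $e_t\ge\delta w_t$ for all $t$. If the schedule is periodic, there is also $t_0$ such that $e_{t_0+t}\le\delta w_t$ for all $t$.*

*Proof.* Let $0\le w\le\delta w_0$ and $b\in[0,\delta]$. Substitute $v=v^*-w$ and $c=v^*(x)-b$ in (2). For small $\delta$, the maximum is attained in $U(x)$ and the minimum in $D(x)$, so the left side equals $-\Delta_x(w,b)$. Thus
$$F(v^*-w)=v^*-\Phi(w).$$
All updates by $\Phi$ preserve the condition $0\le w\le\delta w_0$. The run started at $v^*-\delta w_0$ is therefore exactly $v^*-\delta w_t$.

Decrease $\delta$ so that $v^{(0)}\le v^*-\delta w_0$. Monotonicity gives the first claim. For the second, choose a multiple $t_0$ of the period with $v^{(t_0)}\ge v^*-\delta w_0$. □

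When the same round is repeated, $\|w_t\|_\infty$ is submultiplicative. The rate is then a limit and equals $\lim\|w_t\|_\infty^{1/t}$. We denote it by $\rho(F^\alpha)$ or $\rho(F^\sigma)$. Comparing $w_0$ with multiples of a test vector gives the usual Collatz–Wielandt bounds.

**Corollary 3.2.** *Let $w$ vanish on $T$ and be positive elsewhere. If $\Phi(w)\ge\lambda w$, then $\rho(F)\ge\lambda$. If $\Phi(w)\le\lambda w$, then $\rho(F)\le\lambda$.*

## 4. Related Work

### 4.1. Rates for Lipschitz Learning

Lazarus et al. [LLP+99] studied the iteration for Richman costs and constructed the solution along paths of decreasing slope. Kyng et al. [KRSS15] extended that construction to weighted graphs.

The closest quantitative result is due to Amir, Nazarov and Peres [ANP25]. For uniform weights, $N$ non-terminals and values in $[0,1]$, they bound the $\ell^1$ error after $t$ sweeps in a fixed order by $Ne^{-t/(2N^2)}$. They also show that a path needs $\Omega(N^3)$ single-vertex updates in any order. Gan [Gan26] gives a diameter-dependent lower bound for random updates without terminals.

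Those bounds apply at fixed accuracy, and ours do not replace them in that regime. They leave open the rate of a given instance and the gain available from reordering.

### 4.2. Games

The interpretation of the update as tug-of-war and the idea of a backtracking strategy come from [LLP+99, PSSW09]. Antunović et al. [APSS11] observe, in a setting without terminals, that the iteration reduces to a Markov chain once the extreme neighbors stabilize. Here we allow arbitrary ties, so $\Phi$ need not be linear. The value $\cos(\pi/2R)$ for flat vertices is a discrete analogue of the principal eigenvalue $(\pi/2R)^2$ of the normalized infinity Laplacian on a ball [Juu07].

Growth rates of general min-max linear maps are the subject of entropy games [ACD+15]. Simple stochastic games lie in NP ∩ coNP [Con92]. A recent preprint gives a quasipolynomial algorithm [OAI26], and we know of no polynomial one. Turning their value problem into a question of criticality, as in Lemma 6.2, is a familiar device (compare [EY15]). The new step in Section 6 is to realize the resulting directed system as the error of IterLex on an undirected graph with nearly equal lengths.

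### 4.3. Update Orders

Young [You54] proved that Gauss–Seidel squares the Jacobi rate for consistently ordered linear systems. Theorem 5.5 is a nonlinear counterpart that needs no condition on the order. For a card shuffle driven by sweeps along a path, [Shu26] shows that changing the order gains nothing to leading order. Our speed-up of nearly 4 uses branching and the minimum in (3).

## 5. Rate of IterLex (on Uniformly Weighted Graphs)

### 5.1. A Game with a Clock

For uniform weights,
$$\Phi(w)(x)=\tfrac12\Big(\min_{U(x)}w+\max_{D(x)}w\Big).$$
Consider a game between *Climber* and *Keeper*, with a token at $x$ and a clock showing $t$. Climber wins when the token reaches a terminal. Keeper wins when the clock reaches 0 with the token at a non-terminal.

A fair coin determines each move. On heads, Climber moves the token from its current vertex $x$ to some $y\in U(x)$. On tails, Keeper moves it to some $y\in D(x)$. The clock *ticks*, meaning that it decreases by one, according to the schedule.

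- Under $F^\alpha$, each turn is a rest with probability $\alpha$ and a move otherwise. Every turn ticks.
- Under sweeps, a move from $x$ to $y$ at clock value $\tau$ is free if $y$ precedes $x$ in sweep $\tau$. Otherwise it ticks.

By induction over the updates, $w_t(x)$ is Keeper's winning probability under optimal play.

**Remark 5.1** (Counting ticks). Under sweeps, we have two facts.

1. A tick occurs between any two visits to one vertex, since free moves go strictly backward in the current order.
2. Under a fixed order, exactly one of a move and its reverse ticks. If all but $r$ of $N$ moves can be matched into mutually reverse pairs, the number of ticks is within $r/2$ of $N/2$.

### 5.2. Random Walk Estimates

Let $S$ be a simple random walk started in $\{1,\dots,k-1\}$, and let $\zeta$ be its exit time from this set. The function $\sin(\pi i/k)$ is an eigenfunction of the killed walk, so
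$$\sin(\pi/k)\cos^N(\pi/k)\le\Pr(\zeta>N)\le\frac{\cos^N(\pi/k)}{\sin(\pi/k)}.\tag{4}$$

A time $N$ with $0<N<\zeta$ is a *peak* if $S_{N-1}=S_{N+1}=S_N-1$. It is a *valley* if $S_{N-1}=S_{N+1}=S_N+1$. Let $Z$ be the number of peaks.

For $k\ge3$, let $J_k$ be the tridiagonal matrix of order $k-2$ with diagonal $(5,\dots,5,4)$ and adjacent entries $-2$. Define $\mu_k$ to be the reciprocal of its smallest eigenvalue.

**Lemma 5.2** (Peaks). *For $k\ge3$, we have $\Pr(Z\ge t)=\Theta(\mu_k^t)$, with constants depending only on $k$. Moreover,*
$$\cos^4(\pi/k)\le\mu_k\le\frac1{5-4\cos(\pi/k)}.\tag{5}$$

*Proof.* Just after a peak, the walk is at some $i\in\{1,\dots,k-2\}$. To be at $i'$ just after the next peak, it must descend to some $j$ with $1\le j\le\min(i,i')$, rise to $i'+1$, and step down. For given $j$, this has probability $2^{-(i-j+1)}2^{-(i'-j+1)}$.

The transition matrix is thus $AA^{\mathsf T}$, where $A_{ij}=2^{-(i-j+1)}$ for $j\le i$ and $A_{ij}=0$ otherwise. The matrix $A^{-1}$ has 2 on the diagonal and $-1$ just below it, so $(AA^{\mathsf T})^{-1}=J_k$. All entries of $AA^{\mathsf T}$ are positive, and a first peak occurs with positive probability. The Perron–Frobenius theorem gives the first claim.

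Write $\theta=\pi/k$ and $c=\cos\theta$. Extend $u\in\mathbb R^{k-2}$ by $u_0=u_k=0$ and $u_{k-1}=u_{k-2}/2$. The smallest Dirichlet eigenvalue of the path is $2-2c$, so
$$u^{\mathsf T}J_ku=\sum_{i=1}^{k-2}u_i^2+2\sum_{i=1}^k(u_i-u_{i-1})^2\ge(5-4c)\sum_{i=1}^{k-2}u_i^2 .$$
This is the upper bound in (5).

For the lower bound, $\mu_3=1/4\ge1/16$. For $k\ge4$, take $u_i=\sin i\theta$ for $1\le i\le k-2$. Then $\|u\|_2^2=k/2-\sin^2\theta\ge1$ and
$$u^{\mathsf T}J_ku=(5-4c)\|u\|_2^2+4c(1+c)(1-c)^2.$$
Hence $1/\mu_k\le1+4(1-c)+8(1-c)^2\le c^{-4}$, where the last step follows from the binomial series in $1-c$. □

### 5.3. Keeper's Strategy

Write $X_N$ for the position of the token after $N$ moves.

**Lemma 5.3** (Backtracking). *There are a starting vertex, a strategy for Keeper, a number $o\in\{1,k/2\}$, and a simple random walk $S$ started in $\{1,\dots,k-1\}$ and determined by the coins, with the following properties. Whatever Climber does, before move $\zeta$ and while the game lasts:*

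1. *the token is not at a terminal;*
2. *all but at most $k$ of the moves so far can be matched into mutually reverse pairs;*
3. *if $N$ is a peak with $S_N>o$, or a valley with $S_N<o$, then $X_{N-1}=X_{N+1}$.*

*Proof.* By Definition 2.4, one of three cases applies. In each we attach vertices, called *anchors*, to the integers within distance $1/2$ of $o$.

- (A) A sloped vertex $x$ has $d(x)=k-1$. Put $o=1$ and attach $x$ to 1.
- (B) We have $k=2R$ and a flat vertex $x$ with $d(x)=R$. Put $o=R$ and attach $x$ to $R$.
- (C) We have $k=2R+1$ and adjacent flat vertices $x,x'$ with $d=R$. Put $o=R+\frac12$ and attach $x,x'$ to $R,R+1$.

Start the token at $x$ and the walk at the integer attached to $x$. The walk steps away from $o$ on heads and in the direction of $o$ on tails. At $o$ itself, it steps $+1$ on heads and $-1$ on tails. This is a simple random walk.

Keeper maintains an ascent $P$ of length $\lfloor|S_N-o|\rfloor$ that ends at the token. It starts at the anchor whose integer is nearest to $S_N$. Before time $\zeta$, its length is less than the value of $d$ at that anchor. All vertices of $P$ therefore have the anchor's slope, which proves (1).

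Each move of Climber is appended to $P$. On Keeper's turn, if $P$ has positive length, Keeper reverses its last edge and deletes that edge from $P$. This move is legal by Lemma 2.3. If $P$ has length zero, then:

- in case (A), the walk exits and nothing more is required;
- in case (B), Keeper moves to any neighbor and appends the move to $P$, which remains an ascent because $x$ is flat;
- in case (C), Keeper moves to the other anchor.

These rules preserve the description of $P$. The unmatched moves are the edges of $P$ and at most one crossing between anchors, proving (2). In the situation of (3), either the first of the two moves appends an edge that the second deletes, or both moves cross between the anchors. □

### 5.4. Climber's Strategy

**Lemma 5.4** (Phases). *Climber has a strategy that divides every play into at most $n$ phases, each flat or sloped, with the following properties. The constant $C$ depends only on the instance.*

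1. *Given the past, a sloped phase lasts more than $N$ moves with probability at most $C\cos^N(\pi/k_+)$. All but at most $2k$ of its moves can be matched into mutually reverse pairs.*
2. *Given the past, a flat phase lasts more than $N$ moves with probability at most $C\cos^N(\pi/k_0)$.*

*Proof.* Define the *ceiling* of a sloped vertex $x$ to be $v^*(x)+s(x)d(x)$. A sloped phase lasts while the token's slope and ceiling are unchanged. A flat phase lasts while the token is at flat vertices. The move that ends a phase is counted in that phase.

During a sloped phase, Climber maintains a *route*: an ascent of length $d(x)$ from the token's position $x$ to a vertex of larger slope. On heads, Climber follows the first edge and deletes it. Either the slope increases, or $d$ decreases by one and the ceiling is unchanged.

Suppose Keeper moves to $z\in D(x)$ without increasing the slope. Lemma 2.3 gives $x\in U(z)$, so $d(z)\le d(x)+1$. If equality holds, the ceiling is unchanged, and Climber puts the edge from $z$ to $x$ at the front of the route. Otherwise the ceiling decreases and the phase ends.

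Thus the slope never decreases, and the ceiling never increases at constant slope. Different phases use disjoint sets of vertices, so there are at most $n$ phases.

Within a sloped phase, $d(X_N)$ follows a simple random walk and stays in $\{1,\dots,k_+-1\}$. The tail bound follows from (4). The unmatched moves consist of at most $k-1$ edges of the initial route, at most $k-1$ edges of the final route, and the last move.

For the flat phase, let $d_0$ be the graph distance to the set of vertices that are sloped or terminal. Put $\psi=\sin(\pi d_0/k_0)$. Climber always decreases $d_0$ by one. If Keeper moves from $x$ to $z$, the definition of $k_0$ gives
$$d_0(z)\le\min\{d_0(x)+1,\;k_0-d_0(x)-1\}.$$
Hence $\psi(z)\le\sin(\pi(d_0(x)+1)/k_0)$, and the expected next value of $\psi$ is at most $\cos(\pi/k_0)\psi(x)$. Since $\psi\ge\sin(\pi/k_0)$ on flat vertices and $\psi=0$ elsewhere, (2) follows. □

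### 5.5. The Exact Rates

**Theorem 5.5** (Parallel, lazy and fixed-order rates). *For every uniformly weighted instance, every $\alpha\in[0,1)$ and every order $\sigma$, IterLex started from the smallest label satisfies*
$$\rho(F^\alpha)=\alpha+(1-\alpha)\cos(\pi/k),$$
$$\cos^2(\pi/k)\le\rho(F^\sigma)\le\max\{\cos^2(\pi/k_+),\ \cos(\pi/k_0)\}.$$
*In particular, if there are no flat vertices, then $\rho(F^\sigma)=\rho(F)^2$ for every order $\sigma$.*

*Proof.* For the lower bounds, Keeper follows Lemma 5.3. Under $F^\alpha$, the number of moves in $t$ turns is binomial with parameters $t$ and $1-\alpha$, independently of $S$. By (4),
$$\|w_t\|_\infty\ge\sin(\pi/k)\,\big(\alpha+(1-\alpha)\cos(\pi/k)\big)^t.$$
Under $F^\sigma$, Remark 5.1 shows that $2t+k$ moves made before time $\zeta$ contain at least $t$ ticks. Keeper therefore wins whenever $\zeta>2t+k$, and
$$\|w_t\|_\infty\ge\sin(\pi/k)\cos^{2t+k}(\pi/k).$$

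For the upper bounds, Climber follows Lemma 5.4. Let $Y$ be the number of ticks in a phase. Under $F^\alpha$, conditioning on which turns are rests gives
$$\Pr(Y>j\mid\text{past})\le C\big(\alpha+(1-\alpha)\cos(\pi/k)\big)^j .$$
Under $F^\sigma$, a sloped phase of $N$ moves has $Y\le N/2+k$, and a flat phase has $Y\le N$.

Let $r<1$ exceed the claimed upper bound. In each case these estimates give $\mathbb E[r^{-Y}\mid\text{past}]\le C_r$, for some $C_r\ge1$ independent of $t$. Keeper needs $t$ ticks in at most $n$ phases, so Markov's inequality yields $\|w_t\|_\infty\le C_r^{\,n}r^t$. Lemma 3.1 transfers all these bounds to $e_t$. □

**Example 5.6** (The flat term is needed). Join every vertex of a clique of size $N\ge2$ to a terminal labelled 1. Join that terminal to another labelled 0. The clique is flat, so $k=3$ and $\rho(F)=1/2$.

Under any fixed order, each value produced by $\Phi$ is half the largest of the previous $N-1$ values. Hence $\rho(F^\sigma)=2^{-N/(N-1)}$, and the speed-up tends to 1 as $N$ grows.

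**Example 5.7** (The two-sided error bound). Shi [Shi15, §7.2] proposes bounding the error by the gap between the runs started at the smallest and largest labels. Take a path $x_0,\dots,x_N$, $N\ge3$, whose ends are labelled $0$ and $N$. For $1\le i\le N-2$, join $x_i$ to a new terminal labelled $i+1$. Then $v^*(x_i)=i$.

For the lower run, $w_{t+1}(x_i)=w_t(x_{i-1})/2$. By Lemma 3.1, this run reaches $v^*$ exactly after finitely many rounds. The upper run corresponds to the negated labels, whose effective length is $N$. So the gap decays only at rate $\cos(\pi/N)$, although the lower run has already finished.

### 5.6. Changing the Order

**Theorem 5.8** (The optimal speed-up is 4). *Let $k\ge3$, and start IterLex from the smallest label.*

1. *Every uniformly weighted instance of effective length $k$ has a constant $c>0$ such that, for every sequence of sweeps and every $t$,*
$$\|e_t\|_\infty\ge c\,\mu_k^t\ge c\cos^{4t}(\pi/k).$$
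2. *For every $\epsilon>0$, some uniformly weighted instance of effective length $k$ has a periodic sequence of sweeps with rate at most $\mu_k+\epsilon$. The instance has two terminals and no flat vertices.*

*Consequently, over all $k\ge3$, all such instances and all sequences of sweeps, the supremum of the speed-up over parallel IterLex is 4.*

*Proof.* (1) Keeper follows Lemma 5.3. Mark the peaks with $S_N>o$ and the valleys with $S_N<o-\frac12$. At each marked time, $X_{N-1}=X_{N+1}$, so one of the two adjoining moves ticks.

The heights of a marked peak and a marked valley differ by more than 1. Marked times are therefore never consecutive, and they account for distinct ticks.

An unmarked peak has height at most $o$. Unless it is the last peak, a valley of height at most $o-1$ follows it before the next peak, and this valley is marked. There are thus at least $Z-1$ marked times, and Keeper wins if $Z\ge t+1$. Lemmas 5.2 and 3.1 give (1).

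(2) Fix an integer $L>k$. Take a rooted tree with levels $1,\dots,k-1$, in which each vertex below level $k-1$ has $L$ children, colored by the residues modulo $L$. Join the root to a terminal labelled 0, and join all leaves to a terminal labelled $k$. Then $v^*$ is the level, every non-terminal has slope 1, and the effective length is $k$.

In sweep $\tau$, update a child before its parent exactly when its color is $\tau\bmod L$. Such an order exists because every orientation of a tree is acyclic. We choose the orders with period $L$.

Climber always chooses the child whose color matches the clock, which is a free move. From a leaf, Climber moves to the terminal. Keeper's moves are forced, and the level of the token is a simple random walk. A move from a child to its parent ticks exactly when the child's color matches the clock. In particular, the downward move of every peak ticks.

Consider a play won by Keeper. Each of its $t$ ticks is a move that ends a stay in the subtree of some vertex $y$. For each level of $y$, at most one such stay was already in progress at the start of the game.

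For every other such stay, the clock matches the color of $y$ both on entry and just before exit. The number of ticks in between is therefore a multiple of $L$. There are two cases.

- It is zero. A nonempty excursion above $y$ would contain a peak and hence a tick. So the exit immediately follows the entry, and the two moves form a peak.
- It is at least $L$. Stays at the same level are disjoint, so this happens at most $t/L$ times per level.

It follows that $t\le Z+k+kt/L$. By Lemma 5.2,
$$\|w_t\|_\infty=O\big(\mu_k^{(1-k/L)t}\big).$$
Lemma 3.1 gives (2) for large $L$.

Finally, (5) shows that $\log\mu_k/\log\cos(\pi/k)$ is at most 4 and tends to 4. □

## 6. Rate of IterLex (on General Graphs)

In both constructions below, each vertex has a *height*. Terminals are labelled by their heights, and the length of an edge is the difference of the heights of its ends. Every non-terminal has a higher and a lower neighbor. By Theorem 2.1, $v^*$ is the height, $U(x)$ is the set of higher neighbors, and $D(x)$ is the set of lower neighbors.

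### 6.1. Unbounded Speed-Up

**Proposition 6.1.** *For every $N\ge2$, there are a weighted instance with $N+3$ vertices and an order $\sigma$ such that $\rho(F)\ge1-13/N$ and $\rho(F^\sigma)\le1/4$.*

*Proof.* Take a path $x_0,\dots,x_N$ with $x_i$ at height $i$, where $x_0$ is a terminal. Join $x_1,\dots,x_N$ to a vertex $y$ at height $2N$. Join $y$ to a terminal at height $3N$.

Sweep with $\Phi$ in the order $x_1,\dots,x_N,y$, and let $W$ be the old value at $y$. Choosing $y$ in the minimum in (3) shows, by induction on $i$, that the new value at $x_i$ is at most $iW/(2N)$. The new value at $y$ is then at most
$$\max_{1\le i\le N}\frac{N}{3N-i}\cdot\frac{iW}{2N}=\frac W4 .$$
Thus $\rho(F^\sigma)\le1/4$.

For the parallel rate, put $r=1+12/N$, $w(x_i)=r^i-1$ and $w(y)=w(x_N)/2$. The binomial theorem gives $w(y)\ge24$. Choosing $x_N$ in the maximum in (3) gives $\Phi(w)(y)\ge w(y)$.

At $x_i$, the choice $x_{i+1}$, when available, gives at least $w(x_i)$ by convexity. The choice $y$ gives at least
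$$\Big(1-\frac1N\Big)w(x_{i-1})+\frac{12}N\ \ge\ \frac{1-1/N}{r}\,w(x_i),$$
because $w(x_i)=rw(x_{i-1})+12/N$. Corollary 3.2 gives $\rho(F)\ge(N-1)/(N+12)\ge1-13/N$. □

### 6.2. Simple Stochastic Games

A *simple stochastic game* is a directed graph on a set $Q$, with a start vertex $q_0$ and two sinks of values 0 and 1. Every other vertex has two successors and is of type Max, Min or Average. Its value $\mathrm{val}(q)$ is the probability of reaching sink 1 under optimal play. It equals the maximum, minimum or mean of the values of the successors, according to the type.

The *value problem* asks whether $\mathrm{val}(q_0)>1/2$. Condon [Con92] reduces it in polynomial time to *stopping* games, in which a sink is reached almost surely from every vertex under all strategies. We assume this property.

Define sets $Q^\uparrow(q)$ and $Q^\downarrow(q)$ as follows.

| Type of $q$ | $Q^\uparrow(q)$ | $Q^\downarrow(q)$ |
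|---|---|---|
| Max | $\{q\}$ | both successors |
| Min | both successors | $\{q\}$ |
| Average | first successor | second successor |
| Sink | $\{q_0\}$ | $\{q_0\}$ |

Given $\epsilon\in(0,\frac12)$, let $\gamma_q$ be $1-\epsilon$ at sink 0, $1+\epsilon$ at sink 1, and 1 elsewhere. For $f:Q\to\mathbb R$, put
$$f^\uparrow(q)=\min_{Q^\uparrow(q)}f,\qquad f^\downarrow(q)=\max_{Q^\downarrow(q)}f,\qquad \Psi f(q)=\frac{\gamma_q}{2}\big(f^\uparrow(q)+f^\downarrow(q)\big).$$

**Lemma 6.2.** *There is $f$ with $\|f-1\|_\infty\le2\epsilon$ such that $\Psi f\le f$ if $\mathrm{val}(q_0)\le\frac12$, and $\Psi f>f$ at every vertex otherwise.*

*Proof.* Take $f=1+\epsilon(2\,\mathrm{val}-1)$. Then $\Psi f=f$ off the sinks, and $\Psi f(q)=f(q)f(q_0)$ at a sink. This settles the first case.

In the second case, $\Psi f>f$ at the sinks. Let $g(q)$ be the largest expected time to reach a sink from $q$, over all pairs of strategies. It is finite because the game is stopping. Off the sinks,
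$$\tfrac12\Big(\max_{Q^\uparrow(q)}g+\max_{Q^\downarrow(q)}g\Big)\le g(q)-\tfrac12 .$$
Subtracting a small positive multiple of $g$ from $f$ therefore makes all the inequalities strict. □

### 6.3. Embedding the Game

The construction makes undirected edges act in one direction only. Between two paths of equal total length, the minimum in (3) will select the one with fewer edges, and the maximum will select the one with more.

**The Graph.** Fix $M\ge3$. A *$j$-path* has $j$ edges of length $1/j$. A *$(j,\xi)$-tail* is a $j$-path starting at a terminal, with its first two lengths changed to $(1+\xi)/j$ and $(1-\xi)/j$.

Take terminals at heights 0 and 4. For each $q\in Q$, create *hubs* $x_q,y_q,z_q$ at heights $1,2,3$, and add:

- an $(M+1,\xi_q^-)$-tail from the lower terminal to $x_q$;
- an $(M,\xi_q^+)$-tail from the upper terminal to $z_q$;
- a *spine*, consisting of an $(M+1)$-path from $x_q$ to $y_q$ and an $M$-path from $y_q$ to $z_q$;
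- a *rising wire*, which is an $M$-path from $x_q$ whose last edge is replaced by one edge to each $y_r$ with $r\in Q^\uparrow(q)$;
- a *falling wire*, which is an $(M+1)$-path from $z_q$ whose last edge is replaced by one edge to each $y_r$ with $r\in Q^\downarrow(q)$.

The small parameters $\xi_q^\pm$ will be chosen later.

**Fluxes.** Given $w$ and $\theta\in(0,\pi/(2M+2)]$, define the *flux* from $x$ toward a neighbor $y$ to be $(w(y)-w(x)\cos\theta)/\ell(x,y)$. Abbreviate $\Delta_x=\Delta_x(w,w(x)\cos\theta)$. This is the least upward flux plus the greatest downward flux. It has the sign of $\Phi(w)(x)-w(x)\cos\theta$.

On a $j$-path with end values $X$ and $Y$, give vertex $i$ the value
$$\frac{X\sin((j-i)\theta)+Y\sin(i\theta)}{\sin(j\theta)}.\tag{6}$$
The two fluxes at each interior vertex cancel. The flux into the path from the end with value $X$ is $a_jY-b_jX$, where
$$a_j=\frac{j\sin\theta}{\sin j\theta},\qquad b_j=j\sin\theta\cot j\theta .$$
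On $(0,\pi)$, the function $u/\sin u$ increases and $u\cot u$ decreases. Therefore
$$a_MY-b_MX<a_{M+1}Y-b_{M+1}X\qquad(X,Y>0).\tag{7}$$

On a $(j,\xi)$-tail, number the vertices from the terminal and put $\kappa=-2\xi\sin^2\theta/(1-\xi)$. Use a multiple of the sequence
$$u_0=0,\qquad u_1=(1+\xi)\sin\theta,\qquad u_i=\sin i\theta+\kappa\sin((i-2)\theta)\quad(i\ge2).\tag{8}$$
For this sequence, the fluxes at vertex 1 are $\pm j\sin\theta\cos\theta$, and those at vertex 2 are $\pm j\sin\theta\,(\cos2\theta-\xi)/(1-\xi)$. The fluxes at later interior vertices cancel by the sine recurrence. If the hub has value $X$, its flux into the tail is $-\beta_j(\theta,\xi)X$, where
$$\beta_j(\theta,\xi)=j\sin\theta\,\frac{\cos j\theta+\kappa\cos((j-2)\theta)}{\sin j\theta+\kappa\sin((j-2)\theta)}.$$
We have $\beta_j(\theta,0)=b_j$. Also, $\beta_j(\theta,\cdot)$ is an invertible fractional linear map, since $\sin2\theta\ne0$. Its coefficients can be taken rational when $\cos\theta$ is rational.

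**The Base Angle.** Write $B=b_M+b_{M+1}$. As $\theta\to0$, the quantity $2a_Ma_{M+1}-B^2$ tends to $-2$. At $\theta=\pi/(2M+2)$ it is positive, because $b_{M+1}=0$ and $0<b_M<a_M<a_{M+1}$. Fix $\theta_0\in(0,\pi/(2M+2))$ at which
$$2a_Ma_{M+1}=B^2.\tag{9}$$

**Lemma 6.3** (Extension). *There is $\epsilon_0>0$, depending only on $M$, with the following property. Suppose that $|\theta-\theta_0|$, all $|\xi_q^\pm|$, and $\|f-1\|_\infty$ are less than $\epsilon_0$. Then there is $w$, zero on $T$ and positive elsewhere, such that $\Delta_x=0$ at every non-terminal other than the $y_q$, and*
$$\Delta_{y_q}=a_Ma_{M+1}\left(\frac{f^\uparrow(q)}{b_M+\beta_{M+1}(\theta,\xi_q^-)}+\frac{f^\downarrow(q)}{b_{M+1}+\beta_M(\theta,\xi_q^+)}\right)-Bf(q).\tag{10}$$

*Proof.* Set
$$w(y_q)=f(q),\qquad w(x_q)=\frac{a_Mf^\uparrow(q)}{b_M+\beta_{M+1}(\theta,\xi_q^-)},\qquad w(z_q)=\frac{a_{M+1}f^\downarrow(q)}{b_{M+1}+\beta_M(\theta,\xi_q^+)}.$$
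Fill in the tails by (8), and the spines and wires by (6). At the branching end of a rising wire use $f^\uparrow(q)$, and at that of a falling wire use $f^\downarrow(q)$. These are the values selected by the minimum or maximum at the last interior vertex. Hence $\Delta_x=0$ away from the hubs.

First suppose that $\theta=\theta_0$, all $\xi_q^\pm=0$, and $f=1$. Then $w$ is positive off $T$, and its values at hubs depend only on height. Inequality (7) gives the following strict comparisons.

- At $x_q$, the least upward flux is into the wire.
- At $z_q$, the greatest downward flux is into the wire.
- At $y_q$, the least upward flux and the greatest downward flux are both into the spine.

Each comparison has one of four fixed forms, and involves only $\theta$ and a bounded number of the parameters $\xi$ and values of $f$. By continuity, the comparisons and positivity persist in a neighborhood whose size is independent of the game.

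In that neighborhood, the definitions of $w(x_q)$ and $w(z_q)$ give $\Delta_{x_q}=\Delta_{z_q}=0$. At $y_q$ we obtain $\Delta_{y_q}=a_{M+1}w(x_q)+a_Mw(z_q)-Bf(q)$, which is (10). □

### 6.4. Proof of Hardness

**Theorem 6.4** (Hardness for nearly uniform weights). *For every $\eta>0$, there are a rational $\lambda\in(0,1)$ and a finite set $\Lambda\subset[1,1+\eta]$ of rationals with the following property. The value problem for simple stochastic games reduces in polynomial time to deciding whether $\rho(F)>\lambda$ on instances with two terminals and lengths in $\Lambda$.*

*Proof.* Choose $M\ge3$ with $1/M<\eta$. Shrink the constant $\epsilon_0$ of Lemma 6.3 so that
$$\frac{(1+\epsilon_0)(M+1)}{(1-\epsilon_0)M}\le1+\eta.$$
Consider the equations
$$b_M+\beta_{M+1}(\theta,\xi^-)=b_{M+1}+\beta_M(\theta,\xi^+)=\frac{2a_Ma_{M+1}}{\gamma B}.\tag{11}$$
By (9), their solution at $(\theta,\gamma)=(\theta_0,1)$ is $\xi^\pm=0$. Inverting the fractional linear maps gives solutions that depend continuously on $(\theta,\gamma)$ nearby. They are rational when $\cos\theta$ and $\gamma$ are rational.

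Fix $\theta$ with $|\theta-\theta_0|<\epsilon_0$ and $\lambda=\cos\theta$ rational, and fix a rational $\epsilon\in(0,\epsilon_0/2)$. Take them close enough to $\theta_0$ and 0 that $B>0$ and $|\xi^\pm|<\epsilon_0$ for all $\gamma\in\{1-\epsilon,1,1+\epsilon\}$. These choices depend only on $\eta$.

Given a stopping game, build the graph of Section 6.3 with $\xi_q^\pm$ solving (11) for $\gamma=\gamma_q$. It has $O(M|Q|)$ edges, and its lengths come from a fixed finite set of rationals. A common rescaling, which leaves $F$ unchanged, puts this set in $[1,1+\eta]$.

Take $f$ from Lemma 6.2 and $w$ from Lemma 6.3. Equations (10) and (11) give
$$\Delta_{y_q}=B\big(\Psi f(q)-f(q)\big).$$

If $\mathrm{val}(q_0)\le\frac12$, then $\Phi(w)\le\lambda w$. Corollary 3.2 gives $\rho(F)\le\lambda$.

If $\mathrm{val}(q_0)>\frac12$, then (10) is positive for every $q$. Keep the graph and $f$ fixed, and replace $\theta$ by a slightly smaller $\theta'$. By continuity, (10) remains positive. Lemma 6.3 now gives a vector $w'$, positive off $T$, with $\Phi(w')\ge(\cos\theta')w'$. Hence $\rho(F)\ge\cos\theta'>\lambda$. □

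For uniform weights, Theorem 5.5 decides the same question in polynomial time. The Lex-Minimizers of the hard instances are simply their height functions, so the difficulty lies entirely in the rate.

## 7. Future Directions

### 7.1. Flat Vertices

For a fixed order on an instance with flat vertices, Theorem 5.5 gives only an interval, and Example 5.6 shows that $k$ alone does not determine the rate. We do not know whether this rate can be computed in polynomial time.

### 7.2. Approximation

Theorem 6.4 concerns exact comparison. It does not rule out an efficient constant-factor approximation of $1-\rho(F)$ on weighted graphs.

### 7.3. Smaller Examples

The trees in Theorem 5.8 have large degree and size exponential in $k$. It remains open whether a speed-up close to 4 is possible on graphs of bounded degree.
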